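# Entropy Rates and Gibbs Limits of Microcanonical Models with Unbounded Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite volume limit of maximum entropy microcanonical models whose energy vector averages an unbounded finite range potential. Bruna and Mallat obtained an entropy rate for single-site or Hölder potentials, and left open the convergence of the measures. We prove that the entropy rate exists for every locally bounded potential with a coercive energy, without any continuity or growth condition, and we compute it. For nondegenerate semi-algebraic potentials, it is also the exponential rate of the Jacobian integral at every interior energy, so that microcanonical sets may be arbitrarily thin.

All limit points of the microcanonical measures are Gibbs measures for a single multiplier, the gradient of the entropy rate, even when no macrocanonical model exists. The measures converge in dimension one, and can fail to converge in every higher dimension. For wavelet and scattering energies, we describe the energy lost in the limit.

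## 1 Introduction

A stationary process is often observed through a single realization, from which only a few averages can be estimated. A microcanonical model is the uniform distribution over all signals which nearly reproduce these averages. To define a process on the whole grid $\mathbb Z^\ell$, the model must have a limit when the number $d$ of sites increases. For bounded interactions, this limit is described by the equivalence of ensembles [9, 13, 21]. The energies used in signal processing, such as $\mathbf l^1$ and $\mathbf l^2$ norms of wavelet coefficients, are unbounded and couple neighboring sites. A few large coefficients can then carry a fraction of the energy, and there may be no exponential distribution with the prescribed moments.

Bruna and Mallat [3] proposed to study microcanonical models in this regime. Their Theorem 3.1 expresses the entropy through the Jacobian of the energy vector, and gives an entropy rate for single-site or Hölder potentials. It does not identify this rate. They state as an open question the convergence of the measures beyond bounded potentials. Section 2 recalls their theorem and related results.

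The difficulty comes from boundary terms. Thermodynamic limits are usually constructed by juxtaposing configurations and neglecting the energy of the interfaces. Without a growth condition, one interface term can exceed the total energy. Section 3.1 avoids interfaces by extending a periodic measure to $\mathbb Z^\ell$ with exactly the same local marginal and almost the same entropy. This gives the entropy rate of any locally bounded potential with a coercive energy. We then compute the exponential rate of the Jacobian integral, with no mixing or uniqueness hypothesis.

Section 3.2 addresses the open question of [3]. Limit points are Gibbs measures for a multiplier determined by the entropy rate, and convergence holds for all potentials if and only if $\ell=1$. Section 4 applies these results to wavelet and scattering energies. Proofs are in the appendices.

**Notation.** $|\mathcal A|$ is the cardinality or the Lebesgue measure of $\mathcal A$, $\mathcal A^\circ$ its interior and $\overline{\mathcal A}$ its closure. $B(z,r)$ is a Euclidean ball. The restriction of a signal $x$ to $\mathcal V$ is $x_{\mathcal V}$, and the corresponding marginal of a measure $\mu$ is $\mu_{\mathcal V}$. Constants $c,C>0$ do not depend on $d$ and may change from line to line.

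## 2 Microcanonical Models and Gibbs Measures

### 2.1 Finite Range Energies

Let $\Lambda_d=(\mathbb Z/n\mathbb Z)^\ell$, with $d=n^\ell$. A *window* is a translate of $\mathcal W=\{-\Delta,\dots,\Delta\}^\ell$, where $\Delta\ge1$. A potential is a map $U:\mathbb R^{\mathcal W}\to\mathbb R^K$, and $Ux(u)$ is its value on the restriction of $x$ to $u+\mathcal W$. As in [3], boundary conditions are periodic. The energy vector and the microcanonical sets are
$$
\Phi_d(x)=d^{-1}\sum_{u\in\Lambda_d}Ux(u),\qquad \Omega_{d,\epsilon}(y)=\{x\in\mathbb R^{\Lambda_d}:\|\Phi_d(x)-y\|\le\epsilon\}.
$$
The microcanonical measure $\mu^{\rm mi}_{d,\epsilon,y}$ is uniform on $\Omega_{d,\epsilon}(y)$. Its differential entropy is $H(\mu^{\rm mi}_{d,\epsilon,y})=\log|\Omega_{d,\epsilon}(y)|$.

For a finite set $\mathcal V$, let $S_{\mathcal V}(x)$ be the sum of $Ux(u)$ over the windows contained in $\mathcal V$, and $E_{\mathcal V}(x)$ the sum over the windows which meet $\mathcal V$. The latter depends on $x$ in $\mathcal V^+=\mathcal V+\mathcal N$, where $\mathcal N=\{-2\Delta,\dots,2\Delta\}^\ell$. For one site we write $E_{\{0\}}(x)=E(a,\xi)$, with $a=x(0)$ and $\xi=x_{\mathcal N\setminus\{0\}}$.

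If $U$ is locally Lipschitz, we set $JU=\partial_aE$ where this derivative exists, and $JU=0$ elsewhere. For $n>4\Delta$, the columns of the Jacobian $J\Phi_d$ are the values of $d^{-1}JU$ on the translates of $x$. Let $|J\Phi_d|=\det(J\Phi_d\,J\Phi_d^T)^{1/2}$ and
$$
\gamma_d(y)=\int_{\Phi_d^{-1}(y)\cap\{|J\Phi_d|>0\}}|J\Phi_d(x)|^{-1}\,d\mathcal H^{d-K}(x).
$$
By the coarea formula, $\gamma_d$ is the density of the image under $\Phi_d$ of the Lebesgue measure on $\{|J\Phi_d|>0\}$.

### 2.2 Entropy Rates and Gibbs Measures

Let $\mu$ be a stationary measure on $\mathbb R^{\mathbb Z^\ell}$ with a finite moment of some positive order. Its entropy rate $\overline H(\mu)$ is the limit, and also the infimum, of $|\mathcal Q|^{-1}H(\mu_{\mathcal Q})$ over increasing cubes $\mathcal Q$. It is concave in $\mu$. We write $\mathbb E_\mu U=\mathbb E_\mu Ux(0)$.

We call $\mu$ a *Gibbs measure for* $\beta\in\mathbb R^K$ if, for every finite $\mathcal V$, the conditional law of $x_{\mathcal V}$ given the other coordinates has a density proportional to $e^{-\langle\beta,E_{\mathcal V}(x)\rangle}$. This includes the almost sure finiteness of the normalizing constant.

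Measures on $\mathbb R^{\Lambda_d}$ are viewed as periodic measures on $\mathbb R^{\mathbb Z^\ell}$. They converge *locally* if the expectations of all bounded Borel functions of finitely many coordinates converge. This is stronger than weak convergence.

### 2.3 Known Convergence Results

**Controlled interactions.** For bounded potentials, the entropy rate and the Gibbs property of limit points follow from large deviation theory [9, 13, 21]. Thermodynamic limits with unbounded interactions are classically obtained under superstability conditions [14, 23]. Cerf and Petit [4] prove a Cramér theorem for dependent fields, under a uniform control of each term conditionally on all the others. Aizenman, Goldstein and Lebowitz [1] show that microcanonical limits are mixtures of Gibbs states, under hypotheses on the limit state. Exact energy constraints can be treated with local limit theorems when correlations decay [10].

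**Several unbounded constraints.** Chatterjee [6] analyzed the energy $(d^{-1}\|x\|_1,d^{-1}\|x\|_2^2)$ and showed that part of the $\mathbf l^2$ norm can be lost in the limit. Nam [24] extended this to single-site potentials whose components have ordered growth rates, letting $\epsilon\to0$ after $d\to\infty$. Particular interacting energies have also been studied, such as that of the discrete nonlinear Schrödinger equation [5].

**The theorem of Bruna and Mallat.** Theorem 3.1 of [3] has three hypotheses: (A) $U$ is locally Lipschitz, (B) a bounded energy implies $\|x\|_2^2\le Cd$, and (C) the law of $JU$ satisfies an anti-concentration bound. It states that $H(\mu^{\rm mi}_{d,\epsilon,y})=\log\int_{B(y,\epsilon)}\gamma_d$, and that $\gamma_d>0$ away from the boundary of the range of $\Phi_d$. It also states that $d^{-1}H(\mu^{\rm mi}_{d,\epsilon,y})$ converges for fixed $\epsilon$, if $U$ acts on single sites or is Hölder with exponent less than $2/\ell$.

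The Hölder bound is used there with a global constant. Such a potential grows at most linearly, so a single spike of height $d$ has a bounded energy, which (B) forbids. Interacting potentials therefore need a different argument.

## 3 Microcanonical Models without Growth Conditions

We assume throughout:

- **(A₀)** $U$ is Borel and bounded on bounded sets.
- **(B₀)** There is $p>0$ such that, for each compact $\mathcal C\subset\mathbb R^K$, the condition $\Phi_d(x)\in\mathcal C$ implies $\sum_u|x(u)|^p\le Cd$, with $C$ depending only on $\mathcal C$.
- **(C₀)** There is no $\theta\neq0$ such that $\langle\theta,\Phi_d\rangle$ is a.e. constant for all large $d$.

These conditions are weaker than (A), (B) and (C). The last one is a normalization, obtained by discarding redundant components. For arbitrarily thin sets we sometimes add:

- **(C₁)** $U$ is locally Lipschitz and semi-algebraic, and $\langle\theta,JU\rangle\neq0$ a.e. for every $\theta\ne0$.

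### 3.1 Entropy Rate and Jacobian

Let $\mathcal P$ be the set of stationary measures supported in $[-M,M]^{\mathbb Z^\ell}$ for some $M$. For $\epsilon\ge0$ and $\beta\in\mathbb R^K$, define
$$
s_\epsilon(y)=\sup\{\overline H(\mu):\mu\in\mathcal P,\ \|\mathbb E_\mu U-y\|\le\epsilon\},\qquad
P(\beta)=\sup_{\mu\in\mathcal P}\big(\overline H(\mu)-\langle\beta,\mathbb E_\mu U\rangle\big).
$$
The function $s_\epsilon(y)$ is jointly concave in $(y,\epsilon)$. We write $s=s_0$ and denote by $\mathcal S$ the convex set $\{s>-\infty\}$. A pair $(y,\epsilon)$ is *admissible* if $\epsilon>0$ and $y\in\overline{\mathcal S}$, or if $\epsilon=0$ and $y\in\mathcal S^\circ$.

If $U$ is continuous, then $\overline{\mathcal S}$ contains the range of every $\Phi_d$. Indeed, a random translate of a periodic signal, plus a small uniform white noise, has a finite entropy rate and nearly the same energy.

**Theorem 3.1.** *Assume (A₀), (B₀) and (C₀).*

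*(i) The set $\mathcal S^\circ$ is nonempty. For every admissible pair, $s_\epsilon(y)$ is finite and*
$$
s_\epsilon(y)=\min_{\beta\in\mathbb R^K}\big(P(\beta)+\langle\beta,y\rangle+\epsilon\|\beta\|\big).\tag{1}
$$
*For every $\epsilon>0$ and $y\in\overline{\mathcal S}$,*
$$
\lim_{d\to\infty}d^{-1}H(\mu^{\rm mi}_{d,\epsilon,y})=s_\epsilon(y).\tag{2}
$$

*(ii) Suppose that $U$ is locally Lipschitz. On each compact $\mathcal C\subset\mathcal S^\circ$,*
$$
\gamma_d(y)\ge e^{d\,s(y)-o(d)}\quad\text{a.e.},\tag{3}
$$
*with $o(d)$ independent of $y$. For almost every $y\in\mathcal S^\circ$ and every positive sequence $\epsilon_d\to0$,*
$$
\log\gamma_d(y)=d\,s(y)+o(d),\qquad H(\mu^{\rm mi}_{d,\epsilon_d,y})=d\,s(y)+K\log\epsilon_d+o(d).\tag{4}
$$
*If also $\log\epsilon_d=o(d)$, the second estimate holds uniformly on $\mathcal C$.*

*(iii) Suppose that (C₁) holds and let $\mathcal C\subset\mathcal S^\circ$ be compact. For large $d$, $\gamma_d$ has a continuous version in a neighborhood of $\mathcal C$. With this version, both estimates in (4) hold uniformly on $\mathcal C$, for every positive sequence $\epsilon_d\to0$.*

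Appendix B gives the proof. Part (i) removes the Lipschitz, anti-concentration and Hölder hypotheses of [3], and identifies the limit. Parts (ii) and (iii) replace the positivity of $\gamma_d$ by its exact exponential rate. They remain valid at phase transitions and in sparse regimes.

The main tool is the following extension result, proved in Appendix A. Let $v(t)=|t|^p+\log\int e^{-|t'|^p}dt'$, so that $e^{-v}$ is a probability density. Set $\kappa_d=1-(1-2\Delta/n)^\ell=O(d^{-1/\ell})$.

**Proposition 3.2.** *Let $n>2\Delta$, and let $\nu$ be a stationary measure on $\mathbb R^{\Lambda_d}$ with bounded support and finite entropy. There is $\mu\in\mathcal P$ such that $\mu_{\mathcal W}=\nu_{\mathcal W}$ and*
$$
d^{-1}H(\nu)\le(1-\kappa_d)\,\overline H(\mu)+\kappa_d\,\mathbb E_\nu v(x(0)).\tag{5}
$$

Since the window marginal is preserved, $\mathbb E_\mu U=\mathbb E_\nu\Phi_d$ whatever the growth of $U$. The proof iterates the classical Markov extension of a one-dimensional marginal, for which we refer to Goldstein, Kuna, Lebowitz and Speer [16] and to the work of Schlijper and Pivato cited there. As shown in [16], the iteration can fail on a rectangle, because extending in one direction destroys the invariance in the others. On a torus this invariance is a symmetry, which survives.

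### 3.2 Convergence of Microcanonical Measures

The target energy is estimated from a realization, so we let it depend on $d$. Let $\epsilon_d>0$ and suppose that $(y_d,\epsilon_d)$ converges to an admissible pair $(y,\epsilon)$, in one of three regimes:

- **(a)** $\epsilon>0$.
- **(b)** $\epsilon=0$, $U$ is locally Lipschitz and $\log\epsilon_d=o(d)$.
- **(c)** $\epsilon=0$ and (C₁) holds, with no condition on the decay of $\epsilon_d$.

**Theorem 3.3.** *Assume (A₀), (B₀) and (C₀).*

*(i) For every admissible pair, $s_\epsilon$ is differentiable at $y$, and $\beta=\nabla s_\epsilon(y)$ is the only minimizer in (1). In particular, $s$ is $\mathbf C^1$ on $\mathcal S^\circ$.*

*(ii) In regimes (a), (b) and (c), every subsequence of $\mu^{\rm mi}_{d,\epsilon_d,y_d}$ has a locally convergent subsequence. Every limit point is a stationary Gibbs measure for $\beta=\nabla s_\epsilon(y)$.*

*(iii) If $\ell=1$, the whole sequence converges in each regime. For every $\ell\ge2$, there is a potential for which it does not converge in regime (a), with $y_d$ and $\epsilon_d$ constant.*

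Appendix C gives the proof. In any dimension, part (ii) implies convergence when there is only one stationary Gibbs measure for $\beta$. The existence of a Gibbs measure is a conclusion, and no stability or integrability of $\langle\beta,U\rangle$ is assumed.

Once Proposition 3.2 is available, the proof adapts classical ideas. Maximizers of a free energy are Gibbs because local resampling would otherwise increase it [18, 22]. Differentiability holds because two multipliers cannot share a Gibbs measure, as in Griffiths and Ruelle [17]. Uniqueness of stationary Gibbs measures on the line goes back to Kesten [20] (see [15, Chapter 10] for general state spaces), and we include a short proof. The counterexample uses a Peierls argument.

## 4 Wavelet and Scattering Energies

Consider a potential whose first $K_2$ components are quadratic,
$$
U_kx=|x\star h_k|^2,\qquad k\le K_2,\qquad h_1=\delta,
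$$
and whose other components have one of the forms
$$
x,\qquad|x\star\psi|,\qquad\big||x\star\psi|\star\psi'\big|.
$$
All filters are complex or real, with finite support, and redundant components are discarded. These are the wavelet and scattering energies of [3], with $d^{-1}\|x\|_2^2$ included. They are locally Lipschitz and satisfy (A₀), (B₀) and (C₀). Let $g_k(\omega)=\frac12(|\hat h_k(\omega)|^2+|\hat h_k(-\omega)|^2)$.

**Theorem 4.1.** *(i) If each filter $\psi,\psi'$ has linearly independent real and imaginary parts, then (C₁) holds.*

*(ii) Let $\mu$ be a limit point in regime (b) or (c), and let $\beta=\nabla s(y)$. Then $\overline H(\mu)=s(y)$, and $\mathbb E_\mu U_k=y_k$ for $k>K_2$. The function $g_\beta=\sum_{k\le K_2}\beta_kg_k$ is nonnegative. There is a finite measure $\rho\ge0$ on $(\mathbb R/2\pi\mathbb Z)^\ell$, supported in the zeros of $g_\beta$, such that*
$$
y_k-\mathbb E_\mu U_k=\int g_k\,d\rho,\qquad k\le K_2.\tag{6}
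$$

Appendix D gives the proof. The limit keeps all the entropy and all the $\mathbf l^1$ moments. Quadratic energy can only be lost at frequencies where $g_\beta$ vanishes. This covers the mechanism found by Chatterjee [6], where $g_\beta\equiv0$, and that of the spherical model [2], where $g_\beta$ has an isolated zero.

## 5 Conclusion

A finite range, local boundedness and coercivity are enough for a microcanonical model to have an entropy rate and Gibbs limit points. For complex wavelet and scattering energies, this holds at every interior energy and for any thickness. In dimension one, which includes audio signals, these models converge to a unique stationary process.

Several questions remain open. We do not determine which Gibbs measure is selected when several coexist, and our counterexample to convergence uses a discontinuous potential. We also do not treat a range that grows with $d$, or the gradient descent models of [3].

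## References

[1] M. Aizenman, S. Goldstein, J. L. Lebowitz. Conditional equilibrium and the equivalence of microcanonical and grandcanonical ensembles in the thermodynamic limit. *Comm. Math. Phys.* 62, 1978.

[2] T. H. Berlin, M. Kac. The spherical model of a ferromagnet. *Phys. Rev.* 86, 1952.

[3] J. Bruna, S. Mallat. Multiscale sparse microcanonical models. arXiv:1801.02013, 2018.

[4] R. Cerf, P. Petit. Cramér's theorem for asymptotically decoupled fields. arXiv:1103.4415, 2011.

[5] S. Chatterjee. Invariant measures and the soliton resolution conjecture. *Comm. Pure Appl. Math.* 67, 2014.

[6] S. Chatterjee. A note about the uniform distribution on the intersection of a simplex and a sphere. *J. Topol. Anal.* 9, 2017.

[7] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

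[9] J.-D. Deuschel, D. W. Stroock, H. Zessin. Microcanonical distributions for lattice gases. *Comm. Math. Phys.* 139, 1991.

[10] R. L. Dobrushin, B. Tirozzi. The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.* 54, 1977.

[11] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[13] H.-O. Georgii. Large deviations and maximum entropy principle for interacting random fields on $\mathbb Z^d$. *Ann. Probab.* 21, 1993.

[14] H.-O. Georgii. Large deviations and the equivalence of ensembles for Gibbsian particle systems with superstable interaction. *Probab. Theory Related Fields* 99, 1994.

[15] H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 1988.

[16] S. Goldstein, T. Kuna, J. L. Lebowitz, E. R. Speer. Translation invariant extensions of finite volume measures. *J. Stat. Phys.* 166, 2017.

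[17] R. B. Griffiths, D. Ruelle. Strict convexity ("continuity") of the pressure in lattice systems. *Comm. Math. Phys.* 23, 1971.

[18] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23, 1971.

[19] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[20] H. Kesten. Existence and uniqueness of countable one-dimensional Markov random fields. *Ann. Probab.* 4, 1976.

[21] O. E. Lanford. Entropy and equilibrium states in classical statistical mechanics. *Lecture Notes in Physics* 20, 1973.

[22] O. E. Lanford, D. Ruelle. Observables at infinity and states with short range correlations in statistical mechanics. *Comm. Math. Phys.* 13, 1969.

[23] J. L. Lebowitz, E. Presutti. Statistical mechanics of systems of unbounded spins. *Comm. Math. Phys.* 50, 1976.

[24] K. Nam. Large deviations and localization of the microcanonical ensembles given by multiple constraints. *Ann. Probab.* 48, 2020.

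## A Proof of Proposition 3.2

Let $\lambda(dt)=e^{-v(t)}dt$. For a finite random vector $X$, or for its law, let
$$
D(X)=\sum_u\mathbb E\,v(X(u))-H(X)
$$
be the Kullback–Leibler divergence from the product of copies of $\lambda$. It is nonnegative, convex and weakly lower semicontinuous [8]. The difference $D(X|Y)=D(X,Y)-D(Y)$ is the mean divergence of the conditional law of $X$. By convexity, it increases when we condition on more variables. In particular $D(X,Y)\ge D(X)+D(Y)$. Hence, for a stationary $\nu$ on $\mathbb R^{\Lambda_d}$ and a cube $\mathcal Q$ of side $k\le n$,
$$
D(\nu_{\mathcal Q})\le\lfloor n/k\rfloor^{-\ell}D(\nu).\tag{7}
$$

Set $w=2\Delta$ and fix $N>n$. For $0\le j\le\ell$, we construct a random field $X^j$ on $\{0,\dots,N-1\}^j\times(\mathbb Z/n\mathbb Z)^{\ell-j}$ with three properties:

1. Its law is invariant under translations in the last $\ell-j$ directions.
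2. Every window contained in its domain has law $\nu_{\mathcal W}$.
3. $D(X^j)\le\big(N/(n-w)\big)^jD(\nu)$.

We start from $X^0\sim\nu$. Given $X^j$, let $Z_0,\dots,Z_{n-1}$ be its layers in direction $j+1$, and let $\delta_k=D(Z_k|Z_0,\dots,Z_{k-1})$. By stationarity,
$$
\delta_k\ge D(Z_k|Z_1,\dots,Z_{k-1})=\delta_{k-1}\ge0.
$$
The chain rule thus gives $D(X^j)=\sum_{k<n}\delta_k\ge(n-w)\delta_w$.

Let $X^{j+1}$ consist of $N$ layers forming a Markov chain of order $w$. Its first $w$ layers have the law of $(Z_0,\dots,Z_{w-1})$, and its transition is the conditional law of $Z_w$ given these layers. Since $(Z_1,\dots,Z_w)$ has the same law as $(Z_0,\dots,Z_{w-1})$, any $w+1$ consecutive layers of the chain have the law of $(Z_0,\dots,Z_w)$. This proves property 2. The law of the chain is determined by that of $(Z_0,\dots,Z_w)$, so it inherits its invariance in the remaining periodic directions. This is property 1. Property 3 follows from
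$$
D(X^{j+1})=\sum_{k<w}\delta_k+(N-w)\delta_w\le N\delta_w\le\frac N{n-w}D(X^j).
$$

Extend $X^\ell$ by zero outside its box and move the origin to a uniformly chosen site of the box. These fields are uniformly bounded. As $N\to\infty$, they have a weak limit point $\mu\in\mathcal P$, and $\mu_{\mathcal W}=\nu_{\mathcal W}$.

Let $\mathcal Q$ be a cube of side $k$. Its $(N-k+1)^\ell$ translates inside the box split into at most $k^\ell$ families of disjoint cubes. By superadditivity and convexity, the average of the corresponding marginals of $X^\ell$ has divergence at most $k^\ell D(X^\ell)/(N-k+1)^\ell$. Along the subsequence, this average converges weakly to $\mu_{\mathcal Q}$, so
$$
|\mathcal Q|^{-1}D(\mu_{\mathcal Q})\le\frac{D(\nu)}{(n-w)^\ell}=\frac{D(\nu)}{(1-\kappa_d)\,d}.
$$
With $\bar v=\mathbb E_\nu v(x(0))=\mathbb E_\mu v(x(0))$, this gives $(1-\kappa_d)(\bar v-\overline H(\mu))\le\bar v-d^{-1}H(\nu)$, which is (5). $\square$

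## B Proof of Theorem 3.1

### B.1 Proof of part (i)

The lower bound only involves bounded signals, and is standard.

**Lemma B.1.** *Let $\mu\in\mathcal P$ be supported in $[-M,M]^{\mathbb Z^\ell}$, with $\overline H(\mu)>-\infty$, and let $\delta>0$. When all sides of a box $\mathcal Q$ tend to infinity,*
$$
\big|\{x\in[-M,M]^{\mathcal Q}:\big\||\mathcal Q|^{-1}S_{\mathcal Q}(x)-\mathbb E_\mu U\big\|\le\delta\}\big|\ge e^{|\mathcal Q|(\overline H(\mu)-o(1))}.
$$

*Proof.* Fill $\mathcal Q$ with independent copies of the marginal of $\mu$ on a cube of side $k$, and give independent uniform values in $[-M,M]$ to the $o(|\mathcal Q|)$ remaining sites. The windows which do not lie in a single cube contribute $O(|\mathcal Q|/k)+o(|\mathcal Q|)$ to $S_{\mathcal Q}$. For $k$ large and fixed, the law of large numbers shows that the sample belongs to the set with probability tending to one. Applied to the logarithms of the densities of the cubes, it also shows that the density at the sample is at most $e^{-|\mathcal Q|(\overline H(\mu)-o(1))}$, with probability tending to one. The volume bound follows. $\square$

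View $\Lambda_d$ as a box. On $[-M,M]^{\Lambda_d}$, the windows which cross its boundary contribute $O(1/n)$ to $\Phi_d$. Lemma B.1 thus gives
$$
\liminf_{d\to\infty}d^{-1}\log|\Omega_{d,\epsilon}(y)|\ge s_{\epsilon'}(y),\qquad0\le\epsilon'<\epsilon.\tag{8}
$$
If $|\Omega_{d,\epsilon}(y)|>0$, the measure $\nu=\mu^{\rm mi}_{d,\epsilon,y}$ is stationary. By (B₀), it has bounded support and $\mathbb E_\nu v(x(0))\le C$. Since $D(\nu)\ge0$, the left side of (8) is at most $C$, so $s_\epsilon$ never takes the value $+\infty$. By concavity, $(y,\epsilon)\mapsto s_\epsilon(y)$ is finite and continuous near each admissible pair.

Since $\|\mathbb E_\nu\Phi_d-y\|\le\epsilon$, Proposition 3.2 gives
$$
d^{-1}\log|\Omega_{d,\epsilon}(y)|\le(1-\kappa_d)\,s_\epsilon(y)+C\kappa_d,\tag{9}
$$
uniformly for $(y,\epsilon)$ in a bounded set. Letting $\epsilon'\uparrow\epsilon$ in (8) proves (2).

Suppose that $\mathcal S$ lies in a hyperplane $\langle\theta,z\rangle=b$, and let $n>2\Delta$. If $\langle\theta,\Phi_d\rangle>b$ on a set of positive measure, apply Proposition 3.2 to the uniform measure on its intersection with a large cube $[-M,M]^{\Lambda_d}$. This gives a point of $\mathcal S$ outside the hyperplane. The same holds for the reverse inequality. Hence $\langle\theta,\Phi_d\rangle=b$ a.e., contrary to (C₀). Thus $\mathcal S^\circ\neq\emptyset$.

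To prove (1), note that $s_\epsilon(y')\le P(\beta)+\langle\beta,y'\rangle+\epsilon\|\beta\|$ for all $y'$ and $\beta$. If equality holds at $y$, then $\beta$ is a supergradient of $s_\epsilon$ at $y$. Conversely, $s_\epsilon$ is concave and finite near $y$, so it has a supergradient $\beta$. For all $z$ and all $\|z'\|\le\epsilon$,
$$
s(z)\le s_\epsilon(z+z')\le s_\epsilon(y)+\langle\beta,z+z'-y\rangle.
$$
Minimizing over $z'$ gives $P(\beta)=\sup_z(s(z)-\langle\beta,z\rangle)\le s_\epsilon(y)-\langle\beta,y\rangle-\epsilon\|\beta\|$. This proves (1), and shows that its minimizers are exactly the supergradients. $\square$

### B.2 Proof of part (ii)

We reserve a small fraction of the sites to adjust the energy exactly. They are used in groups of $2K$. For $\mathbf a=(a_i)_{i\le2K}$ and $\boldsymbol\xi=(\xi_i)_{i\le2K}$, set $\Psi(\mathbf a,\boldsymbol\xi)=\sum_iE(a_i,\xi_i)$. Call $\mathbf a$ *regular* if the vectors $JU(a_i,\xi_i)$ span $\mathbb R^K$.

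**Lemma B.2.** *There exist $R\ge1$, $r,c_0>0$, $z_0\in\mathbb R^K$, and a set $\mathcal G$ of positive measure of vectors $\boldsymbol\xi$ with coordinates in $[-R,R]$, with the following property. For $\boldsymbol\xi\in\mathcal G$, the image under $\Psi(\cdot,\boldsymbol\xi)-z_0$ of the Lebesgue measure on the regular points of $[-R,R]^{2K}$ dominates $c_0\mathbf 1_{B(0,r)}(z)\,dz$.*

*Proof.* If $\langle\theta,JU\rangle=0$ a.e., the locally Lipschitz function $\langle\theta,\Phi_d\rangle$ is constant for $n>4\Delta$. By (C₀), the essential range of $JU$ therefore spans $\mathbb R^K$. It follows that $\det(JU(a_i,\xi_i))_{i\le K}\neq0$ on a set of positive measure, with coordinates in $[-R,R]$ for $R$ large.

By Fubini's theorem and the area formula [12], for a set of $(\xi_i)_{i\le K}$ of positive measure, the image under $\sum_{i\le K}E(\cdot,\xi_i)$ of the corresponding $(a_i)_{i\le K}$ dominates a nonzero, bounded, integrable density. The convolution of two such densities is continuous and nonzero. It thus exceeds $c_0$ on a ball $B(z_0,r)$, with $c_0,z_0,r$ rational. There are countably many such triples, so one of them is valid for a set of $\boldsymbol\xi$ of positive measure. This set is measurable, since domination can be tested on rational boxes. $\square$

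We also need a bound on convolution powers. For $m$ even and $\|z\|\le mr/2$, the ball $B(0,r)$ contains $B(z/m,r/2)$. The Cauchy–Schwarz inequality gives
$$
\mathbf 1_{B(0,r)}^{\star m}(z)\ge\mathbf 1_{B(0,r/2)}^{\star m}(0)=\big\|\mathbf 1_{B(0,r/2)}^{\star m/2}\big\|_2^2\ge\frac{|B(0,r/2)|^m}{|B(0,mr/4)|}\ge c^m.\tag{10}
$$

**Lower bound.** Fix $y\in\mathcal S^\circ$, $\eta\in(0,1)$ and a small $t\in(0,1/2)$. Split $\Lambda_d$ into a slab of $\lfloor tn\rfloor$ layers and its complement $\mathcal Q$, viewed as a box. In the slab, place $m$ groups of $2K$ translates of $\mathcal N$, all disjoint. For large $d$ we can take $m$ even with $c_1td\le m\le td$, where $c_1>0$ does not depend on $t$.

Let $\mathbf a_j$ be the values of $x$ at the centers of the $j$-th group, and $\boldsymbol\xi_j$ its other values in this group. Freeze each $\boldsymbol\xi_j$ in $\mathcal G$, and freeze the values of the slab outside the groups in $[0,1]$. The frozen variables range over a set of volume $|\mathcal G|^m$. We have
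$$
d\,\Phi_d(x)=S_{\mathcal Q}(x)+\sum_{j\le m}\big(\Psi(\mathbf a_j,\boldsymbol\xi_j)-z_0\big)+f+e.\tag{11}
$$
Here $f$ is $mz_0$ plus the energy of the windows in the slab which contain no center. It depends only on frozen variables, and $\|f\|\le Ctd$ with $C$ independent of $t$. The term $e$ comes from the $O(d/n)$ remaining windows and does not depend on the $\mathbf a_j$.

The vector $z=(dy-f)/|\mathcal Q|$ lies in a ball $B(y,C_1t)$, with $C_1$ independent of $t$. Take $t$ so small that $s\ge s(y)-\eta$ on this ball, and set $\delta=c_1tr/8$. Choose a finite $\delta/2$-net of the ball. For each of its points, apply Lemma B.1 to a measure with this mean energy and an entropy rate larger than $s(y)-2\eta$. We obtain $M$ such that, for large $d$ and all frozen values,
$$
\big|\{x_{\mathcal Q}\in[-M,M]^{\mathcal Q}:\|S_{\mathcal Q}(x)-(dy-f)\|\le\delta d\}\big|\ge e^{|\mathcal Q|(s(y)-2\eta)}.
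$$

For $x_{\mathcal Q}$ in this set and $d$ large, $\|e\|\le\delta d$. If $y'\in B(y,\delta)$, the equation $\Phi_d(x)=y'$ then prescribes for the sum in (11) a value of norm at most $3\delta d\le mr/2$. By Lemma B.2 and (10), the image under $\Phi_d$ of the regular $(\mathbf a_j)_{j\le m}$ dominates $(c_0c)^m$ times the Lebesgue measure on $B(y,\delta)$. Almost all these signals satisfy $|J\Phi_d|>0$. Integrating over $x_{\mathcal Q}$ and the frozen variables gives
$$
\gamma_d\ge(c_0c|\mathcal G|)^m\,e^{|\mathcal Q|(s(y)-2\eta)}\ge e^{d(s(y)-2\eta-Ct)}\quad\text{a.e. on }B(y,\delta),
$$
with $C$ independent of $t$. Since $\eta$ and $t$ are arbitrarily small and $s$ is continuous, a finite covering of $\mathcal C$ proves (3).

Integrating (3) over $B(y,\epsilon_d)$ gives, uniformly on compact subsets of $\mathcal S^\circ$,
$$
\log|\Omega_{d,\epsilon_d}(y)|\ge d\,s(y)+K\log\epsilon_d-o(d).\tag{12}
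$$

**Upper bound.** If $\log\epsilon_d=o(d)$, then (9) matches (12). In general, let $\mathcal B$ be an open ball with rational center and radius, whose closure lies in $\mathcal S^\circ$. Let $m_d(\mathcal A)=|\Phi_d^{-1}(\mathcal A\cap\mathcal B)|$, and let $m_d^*$ be the Hardy–Littlewood maximal function of this measure. The weak type inequality gives $|\{m_d^*>d^2m_d(\mathcal B)\}|\le Cd^{-2}$. By the Borel–Cantelli lemma and (9),
$$
\limsup_{d\to\infty}d^{-1}\log m_d^*(y)\le\sup_{\overline{\mathcal B}}s\quad\text{for a.e. }y.
$$
Now $|\Omega_{d,\epsilon}(y)|\le C\epsilon^Km_d^*(y)$ whenever the closed ball of radius $\epsilon$ around $y$ lies in $\mathcal B$, and $\gamma_d\le m_d^*$ a.e. on $\mathcal B$. There are countably many balls $\mathcal B$. Shrinking them to $y$ proves (4) for almost every $y$. $\square$

### B.3 Proof of part (iii)

We use the following standard facts [7, 11]. Sets defined by first-order formulas from semi-algebraic data are semi-algebraic. In a semi-algebraic family, subsets of the line have a bounded number of components, and functions of one variable are continuous and monotone on a bounded number of pieces. A semi-algebraic function which tends to $0$ as $\delta\downarrow0$ is $O(\delta^b)$ for some $b>0$.

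**Lemma B.3.** *Under (C₁), for each $R$ there is $\alpha>0$ such that, for all $\zeta\in\mathbb R^K$,*
$$
\int_{[-R,R]^{\mathcal N\setminus\{0\}}}\Big|\int_{-R}^Re^{i\langle\zeta,E(a,\xi)\rangle}da\Big|\,d\xi\le C(1+\|\zeta\|)^{-\alpha}.
$$

*Proof.* For $\|\theta\|=1$, let $\mathcal Z_{\theta,\delta}$ be the subset of $[-R,R]^{\mathcal N}$ where $|\langle\theta,JU\rangle|\le\delta$. Let $r(\delta)\ge0$ be the supremum, over all $\theta$, of the half-sides of the axis-parallel cubes contained in $\mathcal Z_{\theta,\delta}$. If $r(\delta)$ did not tend to $0$, compactness would give a fixed cube contained in sets $\mathcal Z_{\theta_j,\delta_j}$ with $\theta_j\to\theta$ and $\delta_j\to0$. Then $\langle\theta,JU\rangle$ would vanish on this cube, contrary to (C₁). Since $r$ is semi-algebraic, $r(\delta)\le C\delta^b$.

Take $r'>r(\delta)$ and erode $\mathcal Z_{\theta,\delta}$ by a segment $[-r',r']$ in each coordinate direction in turn. The final set is empty. Each erosion removes a volume at most $Cr'$, because the sections by lines have a bounded number of components. Hence $|\mathcal Z_{\theta,\delta}|\le C\delta^b$, uniformly in $\theta$.

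Write $\zeta=\tau\theta$ with $\tau\ge1$. For fixed $\xi$, the values of $a$ outside $\mathcal Z_{\theta,\delta}$ form a bounded number of points and of intervals on which $\langle\theta,JU\rangle$ is continuous and monotone. By van der Corput's first derivative test [19, Chapter VIII], each interval contributes at most $C/(\tau\delta)$. The double integral is thus at most $C\delta^b+C/(\tau\delta)$, and we take $\delta=\tau^{-1/2}$. $\square$

Under (C₁), $|J\Phi_d|>0$ a.e. for large $d$. Indeed, $K$ sites with disjoint neighborhoods give columns which depend on disjoint variables, and each column a.e. avoids the span of the previous ones. Hence $\gamma_d$ is the density of the image of the whole Lebesgue measure.

Fix an ordered family of at least $cd$ disjoint translates of $\mathcal N^+$ in $\Lambda_d$. Call one of them *good* for $x$ if $|x|\le R$ on it. By (B₀), we can choose $R$ so that at least half of them are good whenever $\mathrm{dist}(\Phi_d(x),\mathcal C)\le2$. Take $\alpha$ from Lemma B.3 and a fixed integer $m>K/\alpha$. For large $d$, all these signals have at least $m$ good translates.

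Partition the signals having at least $m$ good translates according to their first $m$ good ones. For a given class, let $\mathcal I$ be the union of the $m$ translates of $\mathcal N$ with the same centers. The class is a product $[-R,R]^{\mathcal I}\times\mathcal Y$.

Fix the coordinates outside $\mathcal I$. Then $d\Phi_d$ is the sum of $\sum_{i\le m}E(a_i,\xi_i)$ and of terms which do not depend on the central values $a_i$. Integrating first over the $a_i$, we see that the image under $d\Phi_d$ of the Lebesgue measure on $[-R,R]^{\mathcal I}$ has a Fourier transform bounded by $C(1+\|\zeta\|)^{-m\alpha}$. This is integrable, so the image has a continuous density bounded by a constant. In particular,
$$
\big|\{x_{\mathcal I}\in[-R,R]^{\mathcal I}:x\in\Omega_{d,\epsilon}(y)\}\big|\le C(d\epsilon)^K.\tag{13}
$$
Integrate these densities over the coordinates outside $\mathcal I$, restricted to the bounded set given by (B₀), and sum over the finitely many classes. By dominated convergence, we get a continuous version of $\gamma_d$ near $\mathcal C$.

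Let $y\in\mathcal C$ and $0<\epsilon\le1$. Draw $x$ from $\mu^{\rm mi}_{d,\epsilon,y}$, redraw $x_{\mathcal I}$ uniformly in $[-R,R]^{\mathcal I}$, and apply a uniform random translation. Call $\tilde\mu_{d,\epsilon,y}$ the resulting stationary law.

Redrawing does not change the class. It changes $d\Phi_d$ by at most a constant, because the windows which meet $\mathcal I$ lie in good translates. Together with (13), this shows that
$$
\tilde\mu_{d,\epsilon,y}\text{ is supported in }\Omega_{d,\epsilon+C/d}(y)\text{ and has density at most }\frac{C(d\epsilon)^K}{|\Omega_{d,\epsilon}(y)|}.\tag{14}
$$
Since its mass is one,
$$
|\Omega_{d,\epsilon}(y)|\le C(d\epsilon)^K\,|\Omega_{d,\epsilon+C/d}(y)|.
$$
With (9), this matches (12) uniformly on $\mathcal C$. Dividing by $\epsilon^K$ and letting $\epsilon\to0$ gives $\gamma_d(y)\le e^{ds(y)+o(d)}$ on $\mathcal C$. The reverse inequality is (3), applied on a compact neighborhood of $\mathcal C$ and extended by continuity. $\square$

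## C Proof of Theorem 3.3

### C.1 Proof of parts (i) and (ii)

Both parts follow from the next lemma.

**Lemma C.1.** *Let $(y_d,\epsilon_d)$ converge to an admissible pair $(y,\epsilon)$. Let $\nu_d$ be stationary measures supported in $\Omega_{d,\epsilon_d}(y_d)$, with $\liminf d^{-1}H(\nu_d)\ge s_\epsilon(y)$. Every subsequence has a locally convergent subsequence, and its limit is a stationary Gibbs measure for every minimizer $\beta$ of (1).*

*Proof.* By (B₀), $D(\nu_d)\le Cd$. By (7), the marginals on a fixed cube have bounded divergence, so their densities with respect to the product of $\lambda$ are uniformly integrable. The Dunford–Pettis theorem, a diagonal extraction and Kolmogorov's extension theorem give a subsequence converging locally to a stationary $\mu$, whose marginals have densities.

Let $F(\nu)=H(\nu)-d\langle\beta,\mathbb E_\nu\Phi_d\rangle$. By (1), $P(\beta)$ is finite and
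$$
F(\nu_d)\ge dP(\beta)-o(d).\tag{15}
$$

Fix a cube $\mathcal V$ and $M>0$, and define a Markov kernel $\Pi$ on $\mathbb R^{\mathcal V^+}$. If $x\in[-M,M]^{\mathcal V^+}$, it redraws $x_{\mathcal V}$ in $[-M,M]^{\mathcal V}$ with density proportional to $e^{-\langle\beta,E_{\mathcal V}\rangle}$. Otherwise it leaves $x$ unchanged. Place $m\ge cd$ disjoint translates of $\mathcal V^+$ in $\Lambda_d$, with corresponding kernels $\Pi_j$, and set $\nu^j=\nu_d\Pi_1\cdots\Pi_j$.

Choose $M_d\ge M$ such that $\nu_d$ is supported in $[-M_d,M_d]^{\Lambda_d}$. Let $G$ be the probability on this cube with density proportional to $e^{-d\langle\beta,\Phi_d\rangle}$. For measures on this cube, $F(\nu)$ equals $-KL(\nu\|G)$ plus a constant. Each $\Pi_j$ is a conditional expectation under $G$, so the chain rule gives
$$
F(\nu^j)-F(\nu^{j-1})=KL(\nu^{j-1}\|\nu^{j-1}\Pi_j)\ge KL(\pi_d\|\pi_d\Pi),
$$
where $\pi_d=(\nu_d)_{\mathcal V^+}$. The inequality is obtained by projecting onto the $j$-th translate, which the previous kernels have not modified.

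Let $\nu'$ be the average of the translates of $\nu^m$. By concavity,
$$
F(\nu')\ge F(\nu_d)+cd\,KL(\pi_d\|\pi_d\Pi).\tag{16}
$$
Each kernel changes $d\Phi_d$ and $\sum_u|x(u)|^p$ by at most a constant. Hence $\mathbb E_{\nu'}\Phi_d$ and $\mathbb E_{\nu'}v(x(0))$ are bounded. Proposition 3.2 and the definition of $P$ give
$$
d^{-1}H(\nu')\le(1-\kappa_d)\big(P(\beta)+\langle\beta,\mathbb E_{\nu'}\Phi_d\rangle\big)+C\kappa_d,
$$
so $F(\nu')\le dP(\beta)+o(d)$. With (15) and (16), this shows that $KL(\pi_d\|\pi_d\Pi)\to0$. Pinsker's inequality and local convergence then give $\mu_{\mathcal V^+}=\mu_{\mathcal V^+}\Pi$.

Since $M$ is arbitrary, the density of $\mu_{\mathcal V^+}$ has the form
$$
q(x_{\mathcal V^+\setminus\mathcal V})\,e^{-\langle\beta,E_{\mathcal V}(x)\rangle}\quad\text{a.e.}
$$
If $\mathcal V_0\subset\mathcal V$, then $E_{\mathcal V}-E_{\mathcal V_0}$ does not depend on $x_{\mathcal V_0}$. The conditional density of $x_{\mathcal V_0}$ given $x_{\mathcal V^+\setminus\mathcal V_0}$ is therefore proportional to $e^{-\langle\beta,E_{\mathcal V_0}\rangle}$, with an a.s. finite normalization. Letting $\mathcal V\uparrow\mathbb Z^\ell$ proves the Gibbs property. $\square$

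**Part (i).** A sequence satisfying the hypotheses of Lemma C.1 exists for every admissible pair. By (2), we can take $\mu^{\rm mi}_{d,\epsilon,y}$ if $\epsilon>0$, and $\mu^{\rm mi}_{d,\epsilon_d,y}$ with $\epsilon_d\to0$ slowly enough if $\epsilon=0$. Two minimizers $\beta,\beta'$ thus have a common Gibbs measure.

The marginal on $\mathcal N$ of a Gibbs measure has an a.e. positive density. Comparing the two conditional laws of $x(0)$ shows that $\langle\beta-\beta',E(a,\xi)\rangle$ is a.e. a function of $\xi$ alone. For $n>4\Delta$, the function $\langle\beta-\beta',\Phi_d\rangle$ is then a.e. independent of each coordinate, hence a.e. constant. By (C₀), $\beta=\beta'$.

The concave function $s_\epsilon$ thus has a unique supergradient at $y$, so it is differentiable there. A differentiable concave function on an open set is $\mathbf C^1$.

**Part (ii).** Lemma C.1 applies to $\nu_d=\mu^{\rm mi}_{d,\epsilon_d,y_d}$ in regime (a), by (8) and the continuity of $s_\epsilon$, and in regime (b), by (12).

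In regime (c), we apply it to $\nu_d=\tilde\mu_{d,\epsilon_d,y_d}$, with thickness $\epsilon_d+C/d$. By (14) and (12), $H(\nu_d)\ge d\,s(y)-o(d)$. This measure is obtained from the stationary measure $\mu^{\rm mi}_{d,\epsilon_d,y_d}$ by modifying a bounded number of sites and translating at random. On any fixed finite set, their marginals are within $O(1/d)$ in total variation. The two sequences therefore have the same local limits. $\square$

### C.2 Proof of part (iii)

**Dimension one.** It suffices to show that there is at most one stationary Gibbs measure for $\beta$. Otherwise there are two, $\mu$ and $\mu'$, with $\mathbb E_\mu f>b>\mathbb E_{\mu'}f$ for a bounded local function $f$ and a number $b$. Let $f_k$ be the average of the translates of $f$ over $[-k,k]$.

By the ergodic theorem, $\{\lim f_k>b\}$ has positive $\mu$-probability, and $\{\lim f_k<b\}$ has positive $\mu'$-probability. These events are invariant under translations and under changes of finitely many coordinates. Conditioning on them preserves stationarity and the Gibbs property. We may thus assume that $\mu(f_k>b)\to1$ and $\mu'(f_k>b)\to0$.

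Let $\mathcal V=[-2k,2k]$, and let $\mathcal A_k$ be the event that $|x(u)|\le M$ at all sites within distance $2\Delta$ of $\pm2k$. By stationarity, we can fix $M$ so that $\mathcal A_k$ has probability at least $1/2$ under both measures, for all $k$. On $\mathcal A_k$, the difference $E_{\mathcal V}-S_{\mathcal V}$ is bounded independently of $k$.

Consider the probability density on $\mathbb R^{\mathcal V}$ proportional to $e^{-\langle\beta,S_{\mathcal V}\rangle}$, restricted by the constraints of $\mathcal A_k$ inside $\mathcal V$. Under either measure, the conditional density of $x_{\mathcal V}$ given $\mathcal A_k$ and the exterior lies within a constant factor of this density. For large $k$, $f_k$ depends only on $x_{\mathcal V}$, so
$$
\mu(f_k>b\mid\mathcal A_k)\le C\,\mu'(f_k>b\mid\mathcal A_k).
$$
The left side tends to $1$ and the right side to $0$, a contradiction.

**Higher dimensions.** Let $\ell\ge2$, let $\sigma=\mathrm{sign}\,x$, and let $e_1,e_2$ be the first two basis vectors. For a large constant $L$, set
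$$
Ux(u)=x(u)^2+L\sum_{i=1,2}\mathbf 1\{\sigma(u+2e_i)\ne\sigma(u)\}.
$$
This potential satisfies (A₀), (B₀) and (C₀). The pair $y=\epsilon=1/2$ is admissible, as shown by a positive white noise with second moment $1/2$. The microcanonical set is $\{\Phi_d\le1\}$.

If $n$ is even, changing the sign of $x$ at all sites with an odd first coordinate preserves $\Phi_d$. The event $\sigma(0)\ne\sigma(e_1)$ then has probability $1/2$.

Suppose that $n$ is odd. The probability of $\sigma$ is proportional to $(d-Lk)_+^{d/2}$, where $k$ is the number of edges $\{u,u+2e_i\}$ with opposite signs. In the plane spanned by $e_1$ and $e_2$, these edges form a graph isomorphic to the $n\times n$ torus. Consider a cut of this graph with $j$ edges, all with opposite signs. Flipping one side of the cut is an injective map which replaces $k$ by $k-j$. The probability that all edges of a given cut have opposite signs is therefore at most
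$$
\sup_{j\le k<d/L}\Big(\frac{d-Lk}{d-Lk+Lj}\Big)^{d/2}\le e^{-Lj/2}.
$$

If $\sigma(0)\neq\sigma(e_1)$, this happens for some minimal cut separating the two sites. There are at most $C^j$ such cuts with $j$ edges, where $C$ is an absolute constant. To see this, decompose the dual of the cut into circuits. The first homology group of the torus modulo $2$ has rank two, so any three circuits contain a nonempty subfamily which is dual to a cut. By minimality there are at most three circuits, which gives the bound for $j\ge n$. For $j<n$ all circuits are contractible, so there is only one, and it surrounds one of the two sites. This gives the bound in that case too.

For odd $n$, the event $\sigma(0)\ne\sigma(e_1)$ thus has probability at most $\sum_{j\ge1}C^je^{-Lj/2}$, which is less than $1/4$ for large $L$. The sequence does not converge. $\square$

## D Proof of Theorem 4.1

### D.1 Proof of part (i)

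The potential is locally Lipschitz and semi-algebraic. The function $E$ is real analytic outside the closed set $\Sigma\subset\mathbb R^{\mathcal N}$ where one of the moduli in its components $k>K_2$ vanishes. We show that $\Sigma$ lies in a finite union of submanifolds of codimension two. Its complement is then connected, so $\langle\theta,JU\rangle$ is either nonzero a.e. or zero a.e. The second case contradicts (C₀).

Each equation $x\star\psi(u)=0$ defines a subspace of codimension two. Outside these subspaces, $r_u(x)=|x\star\psi(u)|$ has a nonzero gradient, with coordinates
$$
\partial_{x(u')}r_u=r_u^{-1}\,\mathrm{Re}\big(\overline{x\star\psi(u)}\,\psi(u-u')\big).
$$
Suppose that finitely many of these gradients satisfy a nontrivial linear relation at $x$. Let $u_-<u_+$ be the extreme indices with nonzero coefficients, in lexicographic order. Let $w_-$ and $w_+$ be the smallest and largest points of the support of $\psi$. Only $u_+$ contributes to the coordinate $u_+-w_-$, and only $u_-$ contributes to the coordinate $u_--w_+$. Hence
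$$
\mathrm{Re}\big(\overline{x\star\psi(u_+)}\,\psi(w_-)\big)=0,\qquad\mathrm{Re}\big(\overline{x\star\psi(u_-)}\,\psi(w_+)\big)=0.
$$
These are two nonzero linear forms in $x$. They are independent, because only the first involves $x(u_+-w_-)$.

For any finite set of indices, the map $x\mapsto(r_u)_u$ is thus a submersion outside finitely many subspaces of codimension two. The equation $|x\star\psi|\star\psi'(u)=0$ imposes two independent real linear conditions on its values. Outside those subspaces, it therefore defines a submanifold of codimension two. $\square$

### D.2 Proof of part (ii)

Let $\nu_d\to\mu$ be the subsequence to which Lemma C.1 was applied in the proof of Theorem 3.3(ii). Then $\mathbb E_{\nu_d}U\to y$, and $\mathbb E_{\nu_d}x(0)^2$ is bounded. Local Borel functions with at most linear growth are thus uniformly integrable, and their expectations converge. This gives $\mathbb E_\mu U_k=y_k$ for $k>K_2$.

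Condition (B₀) holds with $p=1$, and we use this value in the definition of $v$. Then $\mathbb E_{\nu_d}v(x(0))\to\mathbb E_\mu v(x(0))$. By (7) and lower semicontinuity,
$$
\overline H(\mu)\ge\liminf d^{-1}H(\nu_d)\ge s(y).\tag{17}
$$

Extract a further subsequence along which $\mathbb E_{\nu_d}x(0)x(u)$ has a limit $R(u)$ for every $u$. Let $x^M=x\,\mathbf 1_{|x|>M}$. The function $x(0)x(u)-x^M(0)x^M(u)$ has linear growth and $\mu$ has a finite variance, so
$$
R(u)-\mathbb E_\mu x(0)x(u)=\lim_{M\to\infty}\lim_{d\to\infty}\mathbb E_{\nu_d}x^M(0)x^M(u).
$$
The right side is real and positive definite on $\mathbb Z^\ell$. By Herglotz's theorem, it is the Fourier transform of a finite symmetric measure $\rho\ge0$. This proves (6).

To see that $g_\beta\ge0$, consider the process $t\cos(\omega\cdot u+\varphi)+W(u)$, where $\varphi$ is a uniform phase and $W$ an independent white noise, uniform on $[-1/2,1/2]$. Its law is in $\mathcal P$, its entropy rate is nonnegative, and $\langle\beta,\mathbb EU\rangle=t^2g_\beta(\omega)/2+O(t)$ as $t\to\infty$. Since $P(\beta)<\infty$, we must have $g_\beta(\omega)\ge0$.

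We finally check that the unbounded measure $\mu$ satisfies
$$
\overline H(\mu)-\langle\beta,\mathbb E_\mu U\rangle\le P(\beta)=s(y)-\langle\beta,y\rangle.\tag{18}
$$
Replace each value with $|x(u)|>M$ by an independent sample of $\lambda_M=\lambda(\,\cdot\mid[-M,M])$, and call $\mu^M\in\mathcal P$ the resulting law. This operation maps $\lambda$ to $\lambda_M$, so the data processing inequality gives
$$
D(\mu^M_{\mathcal Q})\le D(\mu_{\mathcal Q})-|\mathcal Q|\log\lambda([-M,M]).
$$
As $M\to\infty$, the modified values converge in $L^2$ to the original ones, so the expectations of $v$ and $U$ converge. Hence $\liminf_M\overline H(\mu^M)\ge\overline H(\mu)$, and (18) follows from the definition of $P$.

Combining (6), (17) and (18), we obtain
$$
0\le\overline H(\mu)-s(y)\le-\int g_\beta\,d\rho\le0.
$$
Thus $\overline H(\mu)=s(y)$, and $\rho$ is supported in the zeros of $g_\beta$. $\square$
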